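# A Short Proof that Dantzig's Self-Dual Parametric Algorithm Is Lemke's Algorithm Applied to a Linear Program

Claude

*Autonomous unpublished manuscript*

## Abstract

Lustig proved that $t$ iterations of Dantzig's self-dual parametric algorithm reach the same point as $2t$ iterations of Lemke's algorithm on the associated linear complementarity problem. We derive this theorem, with the exact correspondence of pivots, from one row of a skew-symmetric system. The two algorithms must use the same perturbation vectors and break ties alike. The linear program may be degenerate, infeasible or unbounded.

## 1. Introduction

The self-dual parametric algorithm of Dantzig (1963, Chapter 11) treats the linear program

$$\text{minimize } c^Tx \quad\text{subject to}\quad Ax\ge b,\quad x\ge 0, \tag{1.1}$$

where $A\in\mathbb R^{m\times n}$. The algorithm of Lemke (1965) can be run on its optimality conditions

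$$u=-b+Ax,\qquad v=c-A^Ty,\qquad u^Ty+v^Tx=0,\qquad u,v,x,y\ge0. \tag{1.2}$$

Dantzig claimed that the two algorithms follow the same path. Ravindran (1970) established this for a modification of Lemke's algorithm. McCammon (1970) and van de Panne (1974) recast Lemke's algorithm for general complementarity problems in terms of parametric and principal pivoting, respectively; see also Cottle, Pang and Stone (1992, Section 4.5). The connection between the two algorithms underlies the average-case analyses of Smale (1983), Adler and Megiddo (1985) and Todd (1986), which concern nondegenerate data.

Lustig (1987) gave the only complete proof of the pivot-by-pivot statement that we know. He computes the updated tableaus of both algorithms, whose ratio tests involve different ratios. He then shows, case by case, that the minima occur at the same index. This takes seven lemmas and a corollary. Nondegeneracy is assumed, and ties are left to a remark.

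The proof below computes no Lemke tableau and compares no ratios. The outcome of a ratio test depends only on the half-line along which it is made. Lemke's half-line is determined by which variable rises and which variables stay at zero. It is therefore enough to check that the self-dual algorithm raises that variable and keeps the others at zero, and a single equation, (3.1), shows this. Ties need no separate argument, and no theorem on parametric or principal pivoting is used.

Section 2 states the algorithms, Section 3 proves their equivalence, and Section 4 traces the proof on Lustig's example.

## 2. Algorithm Descriptions

Choose vectors $f,d\ge0$ and a scalar $\theta_0>0$ with $-b+\theta_0f\ge0$ and $c+\theta_0d\ge0$. Any $f,d>0$ will do if $\theta_0$ is large. Consider the equations

$$u=-b+\theta f+Ax, \tag{2.1a}$$

$$v=c+\theta d-A^Ty. \tag{2.1b}$$

With $w=(u,v)$, $z=(y,x)$, $q=(-b,c)$ and $p=(f,d)$, they read

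$$w=q+\theta p+Mz,\qquad M=\begin{pmatrix}0&A\\-A^T&0\end{pmatrix}=-M^T. \tag{2.2}$$

The variables $w_k$ and $z_k$ are *complements* of each other.

A *move* starts at a nonnegative solution $(w,z,\theta)$ of (2.2) and follows a half-line of solutions for as long as all variables remain nonnegative. Its length may be zero. A variable *blocks* the move if it strictly decreases along the half-line and is zero at the end of the move. Finding the blocking variables is the usual minimum ratio test. Two moves along the same half-line have the same end point and the same blocking variables, and we call them the same move.

**The self-dual algorithm** keeps a simplex tableau for

$$\text{minimize }(c+\theta d)^Tx\quad\text{subject to}\quad -Ax+u=-b+\theta f,\quad x,u\ge0.$$

It starts with $u$ basic and $\theta=\theta_0$. An iteration first lowers $\theta$ as far as possible while $\theta$, the right-hand sides and the reduced costs remain nonnegative. If $\theta$ reaches zero, the algorithm stops with an optimal solution of (1.1). Otherwise it selects a right-hand side or reduced cost that is about to turn negative. With $\theta$ fixed, it makes a dual simplex pivot in that row or a primal simplex pivot in that column, respectively. If the ratio test for this pivot has no candidate, it stops without a solution.

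**Lemke's algorithm** keeps a basis of (2.2), that is, a set of $m+n$ variables for which (2.2) can be solved in terms of the others. It starts with $w$ basic, $z=0$ and $\theta=\theta_0$. An iteration makes a move in which one nonbasic *driving* variable changes and the other nonbasic variables are held at zero. The driving variable then replaces a blocking variable in the basis. The first iteration lowers $\theta$. Each later iteration raises the complement of the variable that has just left. The algorithm stops with a solution of (1.2) when $\theta$ reaches zero, pivoting $\theta$ out if it is basic. It stops on a ray if nothing blocks.

Since the nonbasic variables determine all the others, we have the following uniqueness property.

> **(U)** After Lemke's first iteration, any move from the current point whose half-line raises the driving variable and keeps the other nonbasic variables at zero is Lemke's next move.

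We assume that the algorithms *break ties alike*: faced at corresponding steps with the same set of blocking variables, they select the same one. As described above, both give preference to $\theta$.

## 3. Proof of Equivalence

At each tableau of the self-dual algorithm we rename the variables. The basic primal variables are called $u$, the nonbasic ones are called $x$, and their complements are called $y$ and $v$, respectively. The first lemma is the standard fact that a simplex tableau also displays the dual problem.

**Lemma 3.1.** *At every tableau, the original system is equivalent to one of the form (2.1), and hence (2.2), with $A,b,c,d,f$ read from that tableau. In this notation, a full self-dual iteration consists of two moves:*

*(a) lower $\theta$, keeping $z=0$, until some $w_i$ blocks;*

*(b) raise $z_i$, keeping $\theta$ fixed and the other $z_k$ at zero, until some $w_j$ blocks.*

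*The pivot then exchanges $w_i$ with $z_j$ and $w_j$ with $z_i$.*

**Proof.** Equation (2.1a) says that $(x,u)$ satisfies the constraints of the tableau. Equation (2.1b) says that $(v^T,y^T)$ is the cost row $((c+\theta d)^T,0)$ plus a linear combination of the rows of $(-A\;\;I)$. The row operations of a pivot change neither condition. This proves the first assertion.

At $z=0$, the vector $w$ lists the right-hand sides and reduced costs, which gives (a). If $w_i=u_r$, raising $y_r$ affects only the variables $v_s=c_s+\theta d_s-a_{rs}y_r$, so (b) is the dual simplex ratio test in row $r$. If $w_i=v_s$, raising $x_s$ affects only the variables $u_r=-b_r+\theta f_r+a_{rs}x_s$, so (b) is the primal simplex ratio test in column $s$. Either way $\{w_i,w_j\}=\{u_r,v_s\}$, where $(r,s)$ is the pivot position. The pivot exchanges $u_r$ with $x_s$, and so implicitly exchanges their complements $y_r$ and $v_s$. ∎

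The second lemma contains the entire comparison of the algorithms.

**Lemma 3.2.** *Until the algorithms stop, moves (a) and (b) of self-dual iteration $t$ are Lemke's moves $2t-1$ and $2t$.*

**Proof.** Our inductive hypothesis is that move (a) of iteration $t$ is Lemke's move $2t-1$, and that during it Lemke's nonbasic variables, other than the driving one, are the components of the current $z$. For $t=1$ this holds by definition.

If $\theta$ blocks this move, both algorithms stop. Otherwise both select some $w_i$, which decreases to zero as $\theta$ falls to a value $\theta_t$. Since $M_{ii}=0$, row $i$ of (2.2) is

$$w_i=p_i(\theta-\theta_t)+\sum_{k\ne i}M_{ik}z_k,\qquad p_i>0. \tag{3.1}$$

Lemke's nonbasic variables are now $z$ and $w_i$, and $z_i$ drives. Move (b) raises $z_i$ and keeps the other $z_k$ at zero. By (3.1) it also keeps $w_i$ at zero. By (U) it is Lemke's move $2t$.

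If nothing blocks this move, both algorithms stop. Otherwise both select some $w_j$ with $M_{ji}<0$, so $j\ne i$ and $M_{ij}>0$. Let $z'$ be the vector $z$ of the next tableau. It consists of $w_i$, $w_j$ and the $z_k$ with $k\ne i,j$, all of which are zero at the current point.

Lemke's nonbasic variables are now $z'$ and $z_j$, and $z_j$ drives. The next move (a) lowers $\theta$ from $\theta_t$ and keeps $z'=0$. Along it, (3.1) becomes

$$z_j=\frac{p_i}{M_{ij}}\,(\theta_t-\theta),$$

so $z_j$ rises. By (U) this is Lemke's move $2t+1$, and the hypothesis holds for $t+1$. ∎

It remains to read off the pivots. Return to the original names of the variables, and let $\rho_t$ and $\sigma_t$ be the blocking variables selected in moves (a) and (b) of iteration $t$. A bar denotes the complement, and $(\alpha,\beta)$ denotes the pivot in which $\beta$ replaces $\alpha$.

Lemma 3.1 lists the self-dual pivots, and Lemma 3.2 identifies the driving and blocking variables of every Lemke move. A self-dual run that reaches an optimum in $\ell$ pivots has $2\ell+1$ moves, the last being a move (a) blocked by $\theta$. Only a move (b) can be unblocked, because $\theta$ decreases in (a). This gives the following result.

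**Theorem.** *Let $A,b,c$ be arbitrary. Run the self-dual algorithm on (1.1) and Lemke's algorithm on (1.2), with the same $f,d,\theta_0$ chosen as in Section 2 and with ties broken alike. Then the algorithms make the same sequence of moves. In particular, the point $(x,u,y,v,\theta)$ reached after $t$ self-dual pivots is the point reached after $2t$ Lemke pivots.*

*Suppose that the self-dual algorithm finds an optimal solution in $\ell\ge1$ pivots, and put $\bar\sigma_0=\rho_{\ell+1}=\theta$. For $t=1,\dots,\ell$, its iteration $t$ makes the exchanges*

$$(\rho_t,\bar\sigma_t)\quad\text{and}\quad(\sigma_t,\bar\rho_t),$$

*one explicitly in the primal and the other implicitly in the dual. Lemke's iterations $2t-1$, $2t$ and $2t+1$ make the pivots*

$$(\rho_t,\bar\sigma_{t-1}),\qquad(\sigma_t,\bar\rho_t),\qquad(\rho_{t+1},\bar\sigma_t).$$

*Lemke's algorithm stops at the same solution after exactly $2\ell+1$ pivots. If $\ell=0$, both algorithms stop at $x=0$, $y=0$ without pivoting.*

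*The self-dual algorithm stops without a solution in iteration $t$ if and only if Lemke's algorithm stops on a ray in iteration $2t$.*

## 4. An Example

Lustig's example has $f=(0,1,1)$ and $d=(0,1)$, and its system (2.1) is

$$\begin{aligned}
u_1&=19-2x_1-2x_2, &\qquad v_1&=4+2y_1-y_2+y_3,\\
u_2&=-1+\theta+x_1-x_2, & v_2&=-3+\theta+2y_1+y_2-2y_3,\\
u_3&=-2+\theta-x_1+2x_2.
\end{aligned}$$

The five common moves and their end points are as follows.

| Self-dual move | Lemke iteration | Lemke pivot | $\theta$ | $x$ | $y$ |
|---|---|---|---|---|---|
| 1(a) | 1 | $(v_2,\theta)$ | $3$ | $(0,0)$ | $(0,0,0)$ |
| 1(b) | 2 | $(u_2,x_2)$ | $3$ | $(0,2)$ | $(0,0,0)$ |
| 2(a) | 3 | $(u_3,y_2)$ | $4/3$ | $(0,1/3)$ | $(0,5/3,0)$ |
| 2(b) | 4 | $(v_1,y_3)$ | $4/3$ | $(0,1/3)$ | $(0,19/3,7/3)$ |
| 3(a) | 5 | $(\theta,x_1)$ | $0$ | $(4,3)$ | $(0,5,1)$ |

For $t=1$, equation (3.1) is the row of $v_2$. It does not contain $x_2$, so $v_2$ stays at zero in move 2. In move 3 it reduces to $y_2=3-\theta$, so lowering $\theta$ is the same as raising $y_2$.

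For $t=2$, equation (3.1) is $u_3=3(\theta-4/3)+x_1-2u_2$. It does not contain $y_3$, so $u_3$ stays at zero in move 4. In move 5 it reduces to $x_1=4-3\theta$.

## 5. Acknowledgements

The theorem, the example and the device of renaming the variables after each pivot are taken from Lustig (1987). Lemma 3.1 is textbook duality, called the negative transpose property by Vanderbei (2001). Treating Lemke's artificial variable as a parameter is an idea of the earlier work cited in Section 1. Our account of Ravindran and McCammon follows Lustig, and our remarks on the other earlier work rest on abstracts, secondary accounts and recollection. The contribution here is the argument by (U) and (3.1), which replaces the comparison of tableaus.
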